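\documentclass[11pt]{article}

\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\RequirePackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\Power}{{\rm Power}}
\newcommand{\BH}{{\rm BH}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ul}{\underline{\lambda}}
\def\l{\langle}
\def\r{\rangle}
\def\La{\Lambda}
\def\ep{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{Optimal Detection of Peaks in Random Fields:\\ A Matched Filter Theorem for Unknown Locations}
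\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peaks in a noisy image are commonly detected by smoothing the image and thresholding its local maxima. This scheme is compared here with the best of all translation-equivariant detectors, in Gaussian noise and in any dimension, through the rate of false peaks incurred at a given power as the signal-to-noise ratio $a$ gets large. The smallest possible rate is found with its exact constant. Thresholding local maxima attains it whenever the peak shape has finite Fisher information for location. The best kernel, however, is not the matched filter. It is the peak shape blurred by the Cram\'er--Rao covariance of its own location. For smooth peaks, a single formula gives the loss of every regular kernel. The relative excess of false peaks over the optimum is $V_1/(8a^2)$ for the matched filter and $V_2/(32a^4)$ for the blurred kernel, with explicit $V_1,V_2>0$, and no regular kernel improves on the latter. With the Benjamini--Hochberg procedure and sparse peaks, the corresponding losses of power are of orders $a^{-3}$ and $a^{-5}$.
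\end{abstract}

{\bf Keywords:} Gaussian random field; kernel smoothing; matched filter; local maxima; deficiency; false discovery rate.

\section{Introduction}

Finding isolated bright spots against a noisy background is a routine task in microscopy, astronomy and brain imaging. The usual method is to smooth the image and report its high local maxima. Schwartzman, Gavrilov and Adler \citep{SGA} made this a multiple testing procedure in one dimension, the STEM (Smoothing and TEsting of Maxima) algorithm. Cheng and Schwartzman \citep{CS} extended it to all dimensions, proving asymptotic control of the false discovery rate (FDR) and consistency of the power. The algorithm reduces the data around a candidate peak to one number, the height of a linearly filtered field. This paper asks how much is lost by that reduction, compared with any procedure at all, and which kernel loses least.

The kernel recommended in \citep[Section 3.3]{CS} is the matched filter, which maximizes the signal-to-noise ratio (SNR). It is noted there that this choice is exactly optimal for known peak locations and only approximately so otherwise. In the simulations of \citep{CS}, the most powerful bandwidth approaches the matched one as the signal gets stronger, but the discrepancy is not analyzed.

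Several lines of work bear on the question. Power approximations for a given smoothed field appear in \citep{SW,ZCS}, and Green and Taylor \citep{GT} obtain the law of the height and location of a detected peak to second order. These papers do not bound the performance of other procedures. Such bounds exist for testing the global null hypothesis, where the scan statistic and the average likelihood ratio have been compared through detection boundaries and limiting power \citep{ADH,CW,SA}. Those criteria do not register a constant factor in the false alarm rate; see \citep{WP} for a discussion. Closest to our question, Siegmund \citep{Siegmund} asked whether the width of a peak in a genome scan adds anything to its height, and L\'opez-Caniego et al.\ \citep{LC} numerically optimized a two-parameter family of filters at a fixed density of spurious sources. The latter use a Neyman--Pearson rule for the height and curvature of a local maximum situated at the source. In that model the curvature drops out under the matched filter, which is therefore regarded as the best filter for thresholding heights. We find that this ceases to be true once the displacement of the maximum is taken into account.

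Our results are the following.
\begin{enumerate}[label={(\arabic*)}]
\item {\em Lower bound}: a non-asymptotic bound on the rate of false peaks of every translation-equivariant detector with a given power (Proposition \ref{prop:lower}).
\item {\em Efficiency}: the exact asymptotics of the optimal rate, and its attainment by the STEM algorithm, for every peak shape with a square integrable gradient (Theorem \ref{thm:first}).
\item {\em Optimal kernel}: the loss of every regular kernel relative to the optimal detector (Theorem \ref{thm:main}). The formula is that of the matched filter theorem with two changes. The peak shape is replaced by a blurred copy, and a term is added that no such kernel can remove.
\item {\em Multiple testing}: the loss of power of the STEM algorithm with the Benjamini--Hochberg (BH) procedure \citep{BH}, against a bound valid for all local detectors with the same FDR (Theorem \ref{thm:BH}).
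\end{enumerate}

The proofs use two ideas from elsewhere. The false peak rate is written as an expectation under the alternative by a change of measure in the style of Siegmund and Yakir \citep{SY} and Dieker and Yakir \citep{DY}, applied here to an arbitrary point process. The loss is then expressed through the variance of the difference between the test statistic and the log likelihood ratio, as in the theory of deficiency \citep{HL,BCZ}. Together they give the loss at relative order $a^{-4}$ without expanding either rate to that order.

The peak shape and the noise covariance are assumed known throughout. All proofs are in Section \ref{sec:proofs}.

\section{The detection scheme}

\subsection{The model}
\label{sec:model}
We begin with one peak, placed at the origin; many peaks are treated in Section \ref{sec:BH}. Let
\begin{equation}
\label{eq:model}
y(t)=a\,h(t)+z(t),\qquad t\in\R^N,
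\end{equation}
where $z$ is Gaussian white noise and $\|h\|=1$, so that $a$ is the SNR of the matched filter. Here $\|\cdot\|$ and $\l\cdot,\cdot\r$ are the norm and inner product of $L^2(\R^N)$, and $H^k$ denotes the Sobolev space of order $k$. We write $z(f)=\int f(s)z(s)\,ds$. The law of \eqref{eq:model} is $\P_a$, so $\P_0$ is the complete null hypothesis. Stationary correlated noise reduces to this case by whitening, with $h$ the whitened peak shape; see Example \ref{ex:Gaussian}.

Smoothing with a kernel $w\in L^2$ gives
\[
y_w(t)=\int w(s-t)y(s)\,ds=a\,r_w(t)+z_w(t),\qquad r_w(t)=\l w(\cdot-t),h\r .
\]
The matched filter is $w=h$, and we abbreviate $X=y_h$ and $r=r_h$. For $h\in H^1$, the matrix
\[
\La=\int\nabla h\,\nabla h^T=-\nabla^2r(0)
\]
is positive definite, and $a^2\La$ is the Fisher information for the location of the peak.

\subsection{Detectors and the STEM algorithm}
A {\em detector} is a measurable rule that assigns to the data a locally finite set $\Xi\subset\R^N$ of reported peaks and that commutes with translations. It may also use a stationary source of randomness independent of the data, and it may depend on $a$ and $h$.

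For a kernel $w$ of unit norm that lies in every $H^k$, the STEM algorithm with threshold $u$ is the detector
\[
\tilde T_w(u)=\{t:\ y_w(t)>u,\ \nabla y_w(t)=0,\ \nabla^2y_w(t)\prec0\}.
\]

\subsection{Error and power definitions}
Fix a bounded open neighborhood $S$ of the origin. The peak counts as detected if a reported point falls in $S$; the choice in \citep{CS} is $S=\{h>0\}$. Define the {\em false peak rate} and the {\em power} by
\[
\lambda(\Xi)=\E_0[\#(\Xi\cap U(1))],\qquad \Power(\Xi)=\P_a(\Xi\cap S\ne\emptyset),
\]
where $U(L)=(-L/2,L/2)^N$. For a target power $p\in(0,1)$, we compare
\begin{align*}
\lambda^*&=\inf\{\lambda(\Xi):\ \Xi\text{ is a detector},\ \Power(\Xi)\ge p\},\\
\lambda_w&=\inf\{\lambda(\tilde T_w(u)):\ u\in\R,\ \Power(\tilde T_w(u))\ge p\}.
\end{align*}
We call $\log(\lambda_w/\lambda^*)$ the {\em loss} of the kernel $w$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $q=\Phi^{-1}(p)$.

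\section{Detection of peaks by an arbitrary procedure}

\subsection{A lower bound}
Fix a closed ball $K$, centered at the origin, that contains $S-S$. The likelihood ratio for a peak at $s$ and its local log integral are
\[
\mL(s)=\exp\{aX(s)-a^2/2\},\qquad \ell=\log\int_K\mL(s)\,ds .
\]

\begin{prop}
\label{prop:lower}
Let $h\in H^1$ and $a>0$. There is a number $c_a$ with $\P_a(\ell>c_a)=p$. Put $\ul=\E_a[e^{-\ell};\,\ell>c_a]$. Then every detector satisfies
\[
\lambda(\Xi)\ge\ul+e^{-c_a}\{\Power(\Xi)-p\}.
\]
In particular, $\lambda^*\ge\ul$.
\end{prop}

\subsection{Efficiency of the STEM algorithm}
Let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. Define the {\em blurred kernel}
\begin{equation}
\label{eq:wa}
w_a=\frac{h*\phi_{\theta\La^{-1}}}{\|h*\phi_{\theta\La^{-1}}\|},\qquad \theta=\frac1{a(a-q)} .
\end{equation}
To leading order, $\theta\La^{-1}$ is the Cram\'er--Rao covariance of the peak location. Our first condition is:
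\begin{enumerate}
\item[(C1)] $h\in H^1$, $S$ and $p$ are fixed, and $a\to\infty$.
\end{enumerate}

\begin{thm}
\label{thm:first}
Under condition (C1),
\[
\lambda^*\sim\lambda_{w_a}\sim\frac{(\det\La)^{1/2}}{(2\pi e)^{N/2}}\,a^{N-1}\phi(a-q).
\]
\end{thm}

The best test of power $p$ at a known location has size $1-\Phi(a-q)$. Theorem \ref{thm:first} says that not knowing the location costs one such test per volume $(2\pi e)^{N/2}\det(a^2\La)^{-1/2}$. This volume is the exponential of the entropy of the limiting localization error.

No positivity, symmetry or unimodality of $h$ is required. The theorem also covers conical and Epanechnikov peaks, which are not in $H^2$. For those shapes the matched filter does not produce a twice differentiable field, so the STEM algorithm as defined above cannot be used with it.

\section{Optimal smoothing kernel}

\subsection{The loss of a kernel}
To distinguish between efficient kernels we assume more smoothness.
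\begin{enumerate}
\item[(C2)] $h\in H^k$ for every $k$. The kernel $w$, which may depend on $a$, has unit norm and stays bounded in each $H^k$. The smoothed peak $r_w$ attains its maximum at the origin, and $r_w(0)-\max\{0,\max_{\partial S}r_w\}$ stays bounded away from zero.
\end{enumerate}
We call such kernels {\em regular}. Both $h$ and $w_a$ are regular, since $r$ and $r_{w_a}$ are positive definite functions and $r<1$ away from the origin. Let
\[
W=\La^{-1/2}\nabla^2z_h(0)\La^{-1/2}+z_h(0)I,\qquad V_1=\Var(\tr W),\qquad V_2=\Var(\tr(W^2)).
\]
Thus $W$ is the part of the standardized Hessian of the filtered noise that is independent of its height. Both constants are positive, because $\tr W=z(g)$ with $g=\tr(\La^{-1}\nabla^2h)+Nh$, and taking Fourier transforms shows that $g\neq0$.

\begin{thm}
\label{thm:main}
Under conditions (C1) and (C2),
\begin{equation}
\label{eq:main}
\log\frac{\lambda_w}{\lambda^*}=(1+o(1))\left\{\frac{a^2}{2}\left(1-\l w,w_a\r^2\right)+\frac{V_2}{32a^4}\right\}.
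\end{equation}
\end{thm}

At a known location, the corresponding loss is asymptotic to $\frac{a^2}2(1-\l w,h\r^2)$, which is the classical matched filter theorem. In \eqref{eq:main}, the role of $h$ is taken by $w_a$.

\begin{cor}
\label{cor:main}
Suppose that conditions (C1) and (C2) hold.

(i) The matched filter satisfies $\lambda_h/\lambda^*-1\sim V_1/(8a^2)$.

(ii) The blurred kernel satisfies $\lambda_{w_a}/\lambda^*-1\sim V_2/(32a^4)$. No regular kernel has an asymptotically smaller loss, and $w$ attains this loss if and only if $\|w-w_a\|=o(a^{-3})$.

(iii) If $\theta$ in \eqref{eq:wa} is replaced by $u^{-2}$, where $u=a+O(1)$, then the loss is still $O(a^{-4})$.
\end{cor}

By (iii), the amplitude need not be known. A user who thresholds at $u$ can blur by $u^{-2}\La^{-1}$. The result is optimal up to $O(u^{-4})$ simultaneously for all amplitudes whose power stays away from 0 and 1.

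The following observation is not used in the proofs, but it explains the form of $w_a$. For a probability density $k$ with $k(\cdot-t)$ supported in $K$, Jensen's inequality gives
\[
\ell\ge a\,y_{h*k}(t)-a^2/2-\textstyle\int k\log k .
\]
The gap is the Kullback--Leibler divergence between $k(\cdot-t)$ and the posterior density of the location. If $k$ has the typical shape of the posterior, then the gap at the best $t$ is quadratic in the fluctuations of that shape. The height of the blurred field thus accounts for the observed curvature to first order. The term $V_2$ comes from the second order.

\subsection{Isotropic peaks}
Suppose that $h$ is radial, and let $\kappa$ be the parameter of the height distribution of the local maxima of $z_h$ in \citep[Proposition 6]{CS}. Then
\[
{\rm Cov}(W_{ij},W_{kl})=\kappa^{-2}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+(\kappa^{-2}-1)\delta_{ij}\delta_{kl}.
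\]
This covariance has eigenvalue $2\kappa^{-2}$ on traceless symmetric matrices and $(N+2)\kappa^{-2}-N$ on multiples of $I$. Hence
\[
V_1=N\left(\frac{N+2}{\kappa^2}-N\right),\qquad
V_2=2\left(\frac{N+2}{\kappa^2}-N\right)^2+\frac{4(N+2)(N-1)}{\kappa^4}.
\]
Both are large when $\kappa$ is small, as for a narrow core on a broad base.

\begin{example}[\bf Gaussian peaks and Gaussian autocorrelation]
\label{ex:Gaussian}
Take the model of \citep[Example 7]{CS} without truncation. The peak is Gaussian with bandwidth $b$, and the noise is white noise convolved with a Gaussian of bandwidth $\nu<b$. After whitening, $h$ is Gaussian with squared bandwidth $b^2-\nu^2$, so $\La^{-1}=2(b^2-\nu^2)I$ and $\kappa=1$. A Gaussian kernel of bandwidth $\gamma$ acts on the whitened data with squared bandwidth $\gamma^2+\nu^2$. It equals $w_a$ when
\[
\gamma^2=b^2-2\nu^2+\frac{2(b^2-\nu^2)}{a(a-q)},
\]
provided that the right side is nonnegative. The first two terms give the matched bandwidth of \citep{CS}, and the third always widens it. The losses of the matched and blurred kernels are asymptotic to
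\[
\frac N{4a^2}\qquad\text{and}\qquad\frac{N(N+1)}{8a^4}.
\]
For $N=2$, $\nu=0$, $a=3$ and $p=1/2$, the bandwidth increases by 11\%, and these leading terms equal 5.6\% and 0.9\%.
\end{example}

\section{FDR control and power}
\label{sec:BH}

\subsection{The BH procedure with sparse peaks}
Now let the signal be $a\sum_jh(t-\tau_j)$, with $J$ peaks in $U(L)$. Fix $d>0$. Call a detector {\em local} if its points in any set are determined by the data within distance $d$ of that set, and if its counts in bounded sets have finite means under $\P_0$ and $\P_a$.

Let $V$ be the number of reported points in $U(L)$ outside $\bigcup_j(\tau_j+S)$, and let $D$ be the number of detected peaks in $U(L)$. Define
\[
\FDR=\E\left\{\frac V{(V+D)\vee1}\right\},\qquad \Power=\frac{\E[D]}J .
\]
Unlike \citep{CS}, we count each true peak only once in the FDR, since otherwise a general detector could lower its FDR by reporting a peak many times. Fix $\alpha\in(0,1)$ and assume:
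\begin{enumerate}
\item[(C3)] $h$ has compact support, $K$ contains the $d$-neighborhood of that support, and the balls $\tau_j+K$ are disjoint. As $L\to\infty$, $J/L^N\to A_1=(1-\alpha)\lambda^*/(\alpha p)$.
\end{enumerate}
The last equation ties the density of the peaks to their amplitude so that $p$ is the benchmark power. By Theorem \ref{thm:first}, it implies $a=\sqrt{2\log(1/A_1)}+q+o(1)$.

\begin{thm}
\label{thm:BH}
Suppose that conditions (C1)--(C3) hold. Let first $L\to\infty$, along any sequence on which the FDR and the power converge, and then $a\to\infty$.

(i) Every local detector with $\FDR\le\alpha+a^{-10}$ has $\Power\le p+O(a^{-11})$.

(ii) Let $w$ be supported in $\{|t|\le d\}$, with $\|w-h\|\le a^{-5/4}$. Apply the BH procedure at level $\alpha$ to all local maxima of $y_w$, with p-values from their exact null height distribution. Then $\FDR_{\BH}=\alpha+o(a^{-10})$ and
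\[
\Power_{\BH}=p-(1+o(1))\,\phi(q)\left\{\frac a2\left(1-\l w,w_a\r^2\right)+\frac{V_2}{32a^5}\right\}.
\]
\end{thm}

The matched filter therefore loses power $\phi(q)V_1/(8a^3)$ to leading order. Truncating the Gaussian in \eqref{eq:wa} at a fixed radius changes $w_a$ by an exponentially small amount. It gives a regular, compactly supported kernel that loses only $\phi(q)V_2/(32a^5)$.

\subsection{Fixed thresholds}
These optimality results concern peaks whose detection is in doubt. They do not extend to the regime of \citep{CS}, where the threshold stays bounded as $a\to\infty$, if procedures are compared there by their exponentially small miss probabilities. The reason is that the noise can turn a peak into a slope more easily than it can cancel it.

\begin{prop}
\label{prop:fixed}
Fix $u$ and smooth, nonnegative, compactly supported $h$ and $w$ of unit norm. Then
\[
\liminf_{a\to\infty}a^{-2}\log\{1-\Power(\tilde T_w(u))\}>-\tfrac12 .
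\]
For every $\eta>0$, on the other hand, there is a detector with $\lambda(\Xi)\le\lambda(\tilde T_w(u))$ and $\limsup a^{-2}\log\{1-\Power(\Xi)\}\le-\frac12+\eta$.
\end{prop}

\section{Technical details}
\label{sec:proofs}

A linear change of variables reduces every statement to the case $\La=I$, dividing all false peak rates by $(\det\La)^{1/2}$. We assume $\La=I$ from now on. The letters $C$ and $\ep$ denote positive constants that do not depend on $a$. A quantity is {\em negligible} if it is $O(a^{-k})$ for every $k$. It is $\tO(\beta)$ if it is $O(a^\eta\beta)$ for every $\eta>0$. For random quantities, these bounds are uniform on the event under discussion.

Let $\chi$ be the spectral measure of $r$. It is an absolutely continuous probability measure with second moment matrix $I$. Hence
\begin{equation}
\label{eq:r}
1-r(t)\sim|t|^2/2\quad(t\to0),\qquad 1-r(t)\ge\ep|t|^2\quad(t\in2K).
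\end{equation}
Put $\zeta=z(h)$ and $x=a+\zeta$. Under $\P_a$, for every kernel $f$,
\begin{equation}
\label{eq:split}
y_f=x\,r_f+R_f,\qquad R_f=z_f-\zeta r_f,
\end{equation}
and the residual fields $R_f$ are jointly independent of $\zeta$.

\subsection{Supporting results}

\begin{lemma}
\label{lemma:identity}
Let $h\in H^1$. Every detector with $\lambda(\Xi)<\infty$ satisfies
\[
\lambda(\Xi)=\E_a\sum_{t\in\Xi\cap S}\left(\int_{t-S}\mL(s)\,ds\right)^{-1}.
\]
\end{lemma}

\begin{proof}
The field $X$ has a continuous version because $\Var(X(t)-X(s))\le|t-s|^2$. Mark each $t\in\Xi$ with the path $X(t+\cdot)$. Under $\P_0$ this marked point process is stationary. Its intensity measure is therefore $dt\otimes\Pi$, where $\Pi$ is a measure on paths with total mass $\lambda(\Xi)$. Since $d\P_a/d\P_0=\mL(0)$, the right side equals
\[
\E_0\sum_{t\in\Xi\cap S}\frac{\mL(0)}{\int_{t-S}\mL}
=\int\int_S\frac{e^{a\xi(-t)}}{\int_{-S}e^{a\xi(s)}ds}\,dt\,\Pi(d\xi)=\lambda(\Xi).\qedhere
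\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Given $R_h$, the variable $\ell$ is a strictly convex function of $\zeta$. Its law thus has no atoms, and $c_a$ exists. We may assume $\lambda(\Xi)<\infty$. Let $A=\{\Xi\cap S\ne\emptyset\}$. Since $t-S\subset K$ for $t\in S$, Lemma \ref{lemma:identity} gives $\lambda(\Xi)\ge\E_a[e^{-\ell};A]$. Now take expectations in $(e^{-\ell}-e^{-c_a})(\mathbbm 1_A-\mathbbm 1_{\{\ell>c_a\}})\ge0$.
\end{proof}

\begin{lemma}
\label{lemma:quantile}
Let $\zeta'$ be standard normal and independent of $Z$, with $\E Z^2\le C$. Uniformly for bounded $s$,
\[
\P(a\zeta'+Z>-aq+s)=p+\phi(q)(\E Z-s)/a+O(a^{-2}).
\]
\end{lemma}

\begin{proof}
The probability is $\E\,\Phi(q+(Z-s)/a)$, and $\Phi''$ is bounded.
\end{proof}

We use the weighted Kac--Rice formula \citep[Theorem 6.4 and Proposition 6.5]{AW}. Let $Y$ be a smooth Gaussian field whose gradient has a nondegenerate law at each point. Then its critical points are almost surely nondegenerate, and for compact $B$,
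\begin{equation}
\label{eq:KR}
\E\sum_{t\in B:\,\nabla Y(t)=0}G_t=\int_B\E\left[|\det\nabla^2Y(t)|\,G_t\,\big|\,\nabla Y(t)=0\right]p_{\nabla Y(t)}(0)\,dt .
\end{equation}
Here $G_t\ge0$ is a bounded continuous function of $t$ and of continuous fields jointly Gaussian with $Y$. By monotone convergence, it may be any nonnegative lower semicontinuous function of them.

\begin{lemma}
\label{lemma:KR}
Let $w$ have unit norm and lie in every $H^k$. Put $\La_w={\rm Cov}(\nabla z_w(0))$, $\sigma_w^2=\E|\La_w^{-1/2}\nabla^2z_w(0)\La_w^{-1/2}|^2$ and $m_w(u)=\lambda(\tilde T_w(u))$. If $u>0$ and $\eta=(1+\sigma_w)/u$ is small enough, then
\[
m_w(u)=\frac{(\det\La_w)^{1/2}}{(2\pi)^{N/2}}u^{N-1}\phi(u)(1+O(\eta)),\qquad
-\frac{m_w'(u)}{m_w(u)}=u(1+O(\eta)).
\]
\end{lemma}

\begin{proof}
Define $W_w$ as $W$, with $w$ in place of $h$. By stationarity, $z_w(0)$, $\nabla z_w(0)$ and $W_w$ are independent. So \eqref{eq:KR} gives
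\[
m_w(u)=\frac{(\det\La_w)^{1/2}}{(2\pi)^{N/2}}\int_u^\infty v^N\,\E\left[\det(I-W_w/v)\mathbbm 1_{\{W_w\prec vI\}}\right]\phi(v)\,dv .
\]
The expectation is $1+O(\eta)$, because $|\det(I-A)\mathbbm 1_{\{A\prec I\}}-1|\le C(|A|+|A|^N)$ for symmetric $A$.
\end{proof}

By \eqref{eq:KR}, a given level is almost surely not a critical value of $y_w$. The power of $\tilde T_w(u)$ is therefore continuous and nonincreasing in $u$. Whenever it exceeds $p$ for some $u$, there is a largest threshold $u_w$ with power $p$, and $\lambda_w=m_w(u_w)$.

\subsection{Efficiency}

\begin{proof}[Proof of Theorem \ref{thm:first}]
(1) {\em Lower bound.} By \eqref{eq:split}, $\ell=a^2/2+a\zeta-N\log a+Q(\zeta)$, where
\[
Q(v)=\log\int_{aK}\exp\{-a(a+v)(1-r(s/a))+aR_h(s/a)\}\,ds .
\]
The function $Q$ is decreasing. Outside an event of negligible probability, $Q(\zeta)$ thus lies between the variables $Q_\pm=Q(\pm\log a)$, which are independent of $\zeta$.

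The field $aR_h(s/a)$ vanishes at $0$, and its increments have variance at most $|s-s'|^2$. For each $s$ it converges in $L^2$ to $s^TG$, where $G=-z(\nabla h)$ is standard normal in $\R^N$. By the Sudakov--Fernique and Borell--TIS inequalities \citep{AT}, the supremum of its absolute value over $|s|\le2^j$ has $L^k$ norm at most $C_k2^j$. Summing over $j\ge0$ shows that
\[
\Gamma=\sup_s|aR_h(s/a)|/(1+|s|^{3/2})
\]
has moments of all orders bounded uniformly in $a$.

By \eqref{eq:r}, the integrands defining $Q_\pm$ are at most $\exp\{C(1+\Gamma^4)-\ep|s|^2\}$. For $|s|\le1$ they are at least $\exp\{-C(1+\Gamma)\}$. Thus $|Q_\pm|\le C(1+\Gamma^4)$, and the integrals outside a large ball are uniformly small in probability. Over a fixed ball, the integrals converge in $L^1$ to that of $\exp(s^TG-|s|^2/2)$. It follows that $Q_\pm\to\frac N2\log(2\pi)+|G|^2/2$ in probability and that $\E Q_\pm\to\frac N2\log(2\pi e)$.

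Put $c'=a^2/2-aq-N\log a+\frac N2\log(2\pi e)$. Lemma \ref{lemma:quantile} gives $\P_a(\ell>c'+s)=p-\phi(q)s/a+o(1/a)$ for each fixed $s$. By monotonicity in $s$,
\begin{equation}
\label{eq:ca}
c_a=a^2/2-aq-N\log a+\tfrac N2\log(2\pi e)+o(1),
\end{equation}
and $a\P_a(c_a<\ell\le c_a+s)\to\phi(q)s$ for $s>0$. Since $e^{c_a}\ul=\int_0^\infty e^{-s}\P_a(c_a<\ell\le c_a+s)\,ds$, Fatou's lemma yields
\[
\ul\ge(1+o(1))e^{-c_a}\phi(q)/a\sim(2\pi e)^{-N/2}a^{N-1}\phi(a-q).
\]

(2) {\em Upper bound.} Let $w=w_a$. Since $\int|\omega|^2d\chi<\infty$, dominated convergence gives
\[
\int(1-e^{-\theta|\omega|^2/2})^2d\chi=o(\theta),\qquad \int|\omega|^4e^{-\theta|\omega|^2}d\chi=o(1/\theta),\qquad \La_w\to I .
\]
Hence $\|w-h\|=o(1/a)$ and $\sigma_w=o(a)$. In particular, $a\{w(\cdot-s/a)-h\}\to-s^T\nabla h$ in $L^2(\R^N)$. As $1-r_w(t)=\|w(\cdot-t)-h\|^2/2$, we get
\[
Z_s:=-a(a+\log a)(1-r_w(s/a))+aR_w(s/a)\to s^TG-|s|^2/2
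\]
in mean square. Moreover, $y_w(s/a)\ge x+Z_s/a$ when $\zeta\le\log a$.

Fix $\eta>0$ and choose a finite set $F$ with $\E\max_{s\in F}(s^TG-|s|^2/2)\ge N/2-\eta$. Let $u=a-q+(N/2-2\eta)/a$. Lemma \ref{lemma:quantile} with $Z=\max_FZ_s$ gives
\[
\P_a\Big(\sup_Sy_w>u\Big)\ge p+\phi(q)\eta/a+o(1/a).
\]
On $\partial S$ we have $r_w\le1-\ep$, and $\E\max_{\partial S}z_w\le C$ because $\La_w$ is bounded. So $\P_a(\max_{\partial S}y_w\ge u)$ is negligible by the Borell--TIS inequality. Off that event, $\sup_Sy_w>u$ forces a local maximum above $u$ in $S$. The power of $\tilde T_w(u)$ therefore exceeds $p$ for large $a$, and by Lemma \ref{lemma:KR},
\[
\lambda_w\le m_w(u)\sim e^{2\eta}(2\pi e)^{-N/2}a^{N-1}\phi(a-q).
\]
Since $\ul\le\lambda^*\le\lambda_w$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

The proof also shows that
\begin{equation}
\label{eq:ul}
\ul\sim e^{-c_a}\phi(q)/a .
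\end{equation}

\subsection{Kernels close to the matched filter}
\label{sec:near}
In this subsection we assume (C1), (C2) and $\|w-h\|\le a^{-5/4}$. Let $\rho=\l w,h\r=1+O(a^{-5/2})$, and define $f$ and $\psi$ by
\[
w/\rho=h+f,\qquad f=\tfrac\theta2g+\psi,\qquad g=\Delta h+Nh .
\]
Integration by parts shows that $g$ is orthogonal to $h$ and $\nabla h$. So is $\psi$, because $\l w,\nabla h\r=\nabla r_w(0)=0$. Consequently $r_\psi$ and $r_f$ vanish at $0$ together with their gradients. Their Hessians are bounded by $C\|\psi\|$ and $C\|f\|$, respectively.

Put $\beta=\|\psi\|+a^{-3}=O(a^{-5/4})$. The interpolation inequality $\|\psi\|_{H^k}\le\|\psi\|^{1-k/n}\|\psi\|_{H^n}^{k/n}$, with $n$ large, gives $\|\psi\|_{H^k}=\tO(\beta)$ for every $k$.

We work with $Y=y_w/\rho=X+y_f$, and write $\tilde T(v)=\tilde T_w(\rho v)$ for its local maxima above $v$. With $0/0=0$, let
\[
\mM_0=\|R_h\|_{C^5(2K)}+\frac{\|R_\psi\|_{C^5(2K)}}{\|\psi\|_{H^{N+6}}},\qquad \mM=\max(|\zeta|,\mM_0).
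\]
Then $\mM$ is a seminorm of the noise, and $\E\mM^2\le C$ by Sobolev embedding. Hence $\E e^{\ep\mM^2}\le C$. The events
\[
\mG_0=\{\mM_0\le\log a\},\qquad \mG=\{\mM\le\log a\}
\]
thus have complements of negligible probability, and $\mG_0$ is independent of $\zeta$. Since $R_g=\Delta R_h+NR_h$, we also have $\|R_f\|_{C^3(2K)}\le o(1/a)\mM_0$.

\begin{lemma}
\label{lemma:expand}
The following statements hold on $\mG$ for large $a$.

(i) Each of $X$ and $Y$ has exactly one critical point in $2K$ above the level $a-2\log a$. It is nondegenerate, is the unique maximizer over $2K$, and lies within $\tO(1/a)$ of the origin. The two maxima $M_X$ and $M_Y$ equal $x+\tO(1/a)$. If $t$ is either maximizer, then $\ell-\log\int_{t-S}\mL$ is negligible.

(ii) Let $\hat t$ be the maximizer of $X$, and let $\hat W=\nabla^2X(\hat t)+M_XI$. Then $\hat W=\tO(1)$ and, for a deterministic $k_a$,
\begin{align}
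\ell&=k_a+aM_X-\frac N2\log M_X+\frac{\tr\hat W}{2M_X}+\frac{\tr(W^2)}{4a^2}+\tO(a^{-3}),\label{eq:ell}\\
M_Y&=M_X+\frac\theta2\tr\hat W+z(\psi)+\tO(\beta/a).\label{eq:MY}
\end{align}

(iii) We have $\ell-c_a=a(\zeta+q)+\tO(1)$. With the residual fields held fixed, $\partial\ell/\partial x=a(1+o(1))$ and $\partial M_Y/\partial x=1+o(1)$.
\end{lemma}

\begin{proof}
(i) Both $X/a$ and $Y/a$ tend to $r$ in $C^2(2K)$. By \eqref{eq:r}, both fields have Hessian at most $-aI/2$ on a fixed small ball in $S$, and both are at most $(1-\ep)a$ on the rest of $2K$. At the origin their gradients are $\tO(1)$ and their values are $x+\tO(1/a)$. This proves the claims about the maxima. It also gives
\begin{equation}
\label{eq:decay}
\mL(t)\le\mL(\hat t)\exp(-\ep a^2|t-\hat t|^2),\qquad t\in K .
\end{equation}
The reverse inequality holds with $C$ in place of $\ep$. The last claim follows, since $t-S$ lies in $K$ and contains a ball of fixed radius about $\hat t$.

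(ii) Since $r$ is even, $\nabla^3r(0)=0$. Also $W=\nabla^2R_h(0)$. From \eqref{eq:split} we obtain
\[
\hat W=W+\tO(1/a),\qquad \nabla^3X(\hat t)=\tO(1),\qquad \nabla^4X(\hat t)=a\nabla^4r(0)+\tO(1),
\]
and $\nabla^5X=O(a)$ on $K$. Let $A=-a\nabla^2X(\hat t)=aM_X(I-\hat W/M_X)$, so that $A^{-1/2}=a^{-1}(I+\tO(1/a))$. Substitute $t=\hat t+A^{-1/2}s$ in the integral defining $\ell$. By \eqref{eq:decay}, the region $|s|>\log a$ contributes a negligible fraction. For $|s|\le\log a$,
\[
a\{X(t)-M_X\}=-|s|^2/2+P_3(s)+a^{-2}P_4(s)+\tO(a^{-3}).
\]
Here $P_3$ is a homogeneous cubic with coefficients $\tO(a^{-2})$, and $P_4$ is the quartic Taylor term of $r$ at $0$. After exponentiation, the term linear in $P_3$ integrates to zero, and the term linear in $P_4$ is deterministic. Hence $\ell$ equals $aM_X-\frac12\log\det A+\tO(a^{-3})$ plus a deterministic number. Expanding $\log\det(I-\hat W/M_X)$ to second order gives \eqref{eq:ell}.

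Next, $Y=X+\frac\theta2(\Delta X+NX)+y_\psi$. By \eqref{eq:split} and the bounds on $r_\psi$ and $R_\psi$, we have $y_\psi(\hat t)=z(\psi)+\tO(\beta/a)$ and $\nabla y_\psi(\hat t)=\tO(\beta)$. So $Y(\hat t)$ equals the right side of \eqref{eq:MY}, and $\nabla Y(\hat t)=\tO(a^{-2}+\beta)$. Strong concavity gives $0\le M_Y-Y(\hat t)\le|\nabla Y(\hat t)|^2/a=\tO(\beta/a)$.

(iii) The bounds in (i) give $\ell=aM_X-a^2/2+O(\log a)$, and the first claim follows from \eqref{eq:ca}. The derivative of $\ell$ is $a\int_Kr\mL/\int_K\mL$, to which \eqref{eq:decay} applies. The derivative of $M_Y$ is the value of $r+r_f$ at the maximizer of $Y$.
\end{proof}

Condition on the residual fields, within $\mG_0$. By part (iii), the law of $\ell-c_a$ restricted to $\mG$ then has a density $p_\ell$ with
\begin{equation}
\label{eq:density}
p_\ell(s)=\frac{\phi(q)}a(1+o(1))\qquad\text{uniformly for }|s|\le\sqrt a .
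\end{equation}
Similarly, the function $P(v)=\P_a(M_Y>v,\ \mG)$ satisfies
\begin{equation}
\label{eq:P}
|P'|\le1,\qquad P'(v)=-\phi(q)+o(1)\quad\text{for }v=a-q+o(1).
\end{equation}
By part (i), $\Power(\tilde T(v))-P(v)$ is negligible for $v\ge a-2\log a$.

\begin{lemma}
\label{lemma:bad}
Let $\mN$ be the number of critical points of $Y$ in $K$.

(i) $\E_a[\mN e^{\ep\mM^2}]\le Ca^N$.

(ii) If $v\ge a-q-1/a$, then $e^{c_a}\{\lambda(\tilde T(v))-\E_a[e^{-\ell};\,M_Y>v,\ \mG]\}$ is negligible.
\end{lemma}

\begin{proof}
(i) Given $\nabla Y(t)=0$, the noise has the law of $z'+\varphi_t$. Here $z'$ is the projection of $z$ orthogonal to the functions $\partial_iw(\cdot-t)$, and $\varphi_t\in L^2$ is deterministic. Moreover, $p_{\nabla Y(t)}(0)\le Ce^{-\|\varphi_t\|^2/2}$. The Cauchy--Schwarz inequality gives $\mM(z'+\varphi_t)\le\mM(z')+C\|\varphi_t\|$, and Jensen's inequality gives $\E e^{\ep\mM(z')^2}\le C$. Finally, $|\det\nabla^2Y(t)|\le C(a+\mM)^N$. So with weight $e^{\ep\mM^2}$ and a smaller $\ep$, the integrand in \eqref{eq:KR} is at most $Ca^N$.

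(ii) Let $t\in S$ with $Y(t)>v$; we do not assume $\mG$. Since $|r_f(t)|\le o(1/a)|t|^2$, relations \eqref{eq:r} and \eqref{eq:split} give $Y(t)\le a-\ep a|t|^2+C\mM$. Therefore $a|t|^2\le C(1+\mM)$, and so
\[
|Y(t)-X(t)|\le|x\,r_f(t)|+|R_f(t)|\le(1+\mM)/a .
\]
By \eqref{eq:ca}, $\log\mL(t)\ge a^2/2-aq-2-\mM\ge c_a-\mM$ for large $a$. The gradient of $\log\mL$ is at most $Ca(a+\mM)$ on $K$, and $t-S$ contains a ball of fixed radius about $t$. Hence
\begin{equation}
\label{eq:weight}
\left(\int_{t-S}\mL\right)^{-1}\le Ca^N(a+\mM)^Ne^{\mM-c_a}.
\end{equation}
Now apply Lemma \ref{lemma:identity}. By \eqref{eq:weight} and part (i), the contribution of $\mG^c$ is a negligible multiple of $e^{-c_a}$. On $\mG$, Lemma \ref{lemma:expand}(i) shows that the sum equals $e^{-\ell}\mathbbm 1_{\{M_Y>v\}}$ up to a negligible relative error. There it is at most $a^Ce^{-c_a}$ by \eqref{eq:weight}, so this error is also a negligible multiple of $e^{-c_a}$.
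\end{proof}

\begin{lemma}
\label{lemma:opt}
$\lambda^*=\ul(1+O(a^{-10}))$.
\end{lemma}

\begin{proof}
Take $w=h$ above. Let $\Xi$ consist of the points $t$ that uniquely maximize $X$ over $t+K$ and satisfy $\log\int_{t-S}\mL>c_a-2a^{-10}$. Since $S-S\subset K$, this detector has at most one point in $S$. On $\mG$, that point can only be $\hat t$. It is reported if $\ell>c_a-a^{-10}$, and only if $\ell>c_a-2a^{-10}$. By \eqref{eq:density}, the power exceeds $p$ for large $a$.

The sum in Lemma \ref{lemma:identity} is always at most $2e^{-c_a}$. Together with Lemma \ref{lemma:expand}(i) and \eqref{eq:density}, this gives $\lambda(\Xi)\le\ul+O(e^{-c_a}a^{-11})$. The claim follows from \eqref{eq:ul} and Proposition \ref{prop:lower}.
\end{proof}

\subsection{The loss of a kernel}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\delta=\|w-h\|$ and $\rho=\l w,h\r=1-\delta^2/2$. By passing to subsequences, it suffices to treat three cases.

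(1) {\em Suppose that $\delta\le a^{-5/4}$.} We use the notation of Section \ref{sec:near} and put $v_w=u_w/\rho$. Since $M_Y=x+\tO(1/a)$ on $\mG$, this threshold exists and equals $a-q+\tO(1/a)$. Also $M_Y\ge Y(0)$, which is normal with mean $a$ and variance $\rho^{-2}$. So $v_w\ge a-q/\rho$ up to a negligible error, and Lemma \ref{lemma:bad}(ii) applies at $v_w$.

Fix the residual fields in $\mG_0$. By Lemma \ref{lemma:expand}, exactly one $x_1\in[a-\log a,a+\log a]$ gives $M_Y=v_w$, and $x_1=a-q+\tO(1/a)$. Let $\Theta$ be the value of $\ell-c_a$ at $x=x_1$. Then $\Theta=\tO(1)$ depends only on the residual fields, and on $\mG$,
\begin{equation}
\label{eq:regions}
M_Y>v_w\iff\ell-c_a>\Theta .
\end{equation}

At $x=x_1$, \eqref{eq:MY} reads
\[
M_X=v_w-\tfrac\theta2\tr\hat W-z(\psi)+\tO(\beta/a).
\]
In particular, $\log M_X=\log v_w+\tO(\beta)$ and $1/M_X=1/(a-q)+\tO(a^{-3})$. Substitute these into \eqref{eq:ell}. Because $a\theta=1/(a-q)$, the two terms in $\tr\hat W$ cancel up to $\tO(a^{-3})$. We obtain
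\[
\Theta=\bar\Theta+\Theta_0+\tO(\beta),\qquad \Theta_0=-a\,z(\psi)+\frac{\tr(W^2)-\E\tr(W^2)}{4a^2},
\]
with $\bar\Theta$ deterministic. The two terms of $\Theta_0$ are uncorrelated, one being odd and the other even in $z$. Thus
\[
\sigma^2:=\E\Theta_0^2=a^2\|\psi\|^2+\frac{V_2}{16a^4}\asymp a^2\beta^2 .
\]
The remainder $\tO(\beta)$ is therefore $o(\sigma)$. Since $\E\Theta_0^4\le C$, restricting to $\mG_0$ changes the first two moments of $\Theta_0$ by negligible amounts.

The events $\{\ell>c_a\}\cap\mG$ and $\{M_Y>v_w\}\cap\mG$ both have probability $p$ up to a negligible error. By \eqref{eq:regions},
\begin{equation}
\label{eq:equal}
\E\left[\int_0^\Theta p_\ell(s)\,ds;\ \mG_0\right]\quad\text{is negligible.}
\end{equation}
By \eqref{eq:density}, the inner integral is $\phi(q)a^{-1}(\Theta+o(|\Theta|))$. Hence $|\bar\Theta|=o(|\bar\Theta|+\sigma)$, that is, $\bar\Theta=o(\sigma)$. It follows that $\Theta=\tO(a\beta)=o(1)$ on $\mG_0$ and that $\E[\Theta^2;\mG_0]\sim\sigma^2$.

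By Lemma \ref{lemma:bad}(ii) and \eqref{eq:regions}, $e^{c_a}(\lambda_w-\ul)$ equals $-\E[\int_0^\Theta e^{-s}p_\ell(s)\,ds;\mG_0]$ up to a negligible error. Adding \eqref{eq:equal}, we find that it also equals, up to a negligible error,
\[
\E\left[\int_0^\Theta(1-e^{-s})p_\ell(s)\,ds;\ \mG_0\right]\sim\frac{\phi(q)}{a}\,\frac{\sigma^2}2 .
\]
Since $\ep a^{-4}\le\sigma^2\to0$, relation \eqref{eq:ul} and Lemma \ref{lemma:opt} give $\log(\lambda_w/\lambda^*)\sim\sigma^2/2$.

It remains to identify $\|\psi\|$. Expanding $e^{-\theta|\omega|^2/2}$ in the Fourier domain gives
\begin{equation}
\label{eq:wa-expand}
w_a/\l w_a,h\r=h+\tfrac\theta2g+O(a^{-4})\quad\text{in }L^2 .
\end{equation}
If $f$ and $f'$ are orthogonal to $h$ and tend to zero, the sine of the angle between $h+f$ and $h+f'$ is $(1+o(1))\|f-f'\|$. So $(1-\l w,w_a\r^2)^{1/2}=(1+o(1))\|\psi\|+O(a^{-4})$, which proves \eqref{eq:main}.

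(2) {\em Suppose that $a^{-5/4}\le\delta\to0$.} Let $B=-\nabla^2r_w(0)$. Integration by parts and (C2) show that $B$ and $\La_w$ are both $I+O(\delta)$. Outside an event of negligible probability, $\|z_w\|_{C^2(K)}\le\log a$. The argument of Lemma \ref{lemma:expand}(i) and a Taylor expansion at $0$ then show that the highest local maximum of $y_w$ in $S$ has height
\[
a\rho+z_w(0)+Z/a+\tO(a^{-2}),\qquad Z=\tfrac12\nabla z_w(0)^TB^{-1}\nabla z_w(0).
\]
The variable $Z$ is independent of $z_w(0)$ and has mean $N/2+O(\delta)$. Lemma \ref{lemma:quantile} gives
\[
u_w=a\rho-q+\frac{N+O(\delta)}{2a}+\tO(a^{-2}).
\]
The same argument applies to $w=h$. By Lemma \ref{lemma:KR},
\[
\log\frac{\lambda_w}{\lambda_h}=\frac{(a-q)^2-(a\rho-q)^2}2+O(\delta)+\tO(1/a)\sim\frac{a^2\delta^2}2,
\]
because $a^2\delta^2\ge a^{-1/2}$. Case (1) gives $\log(\lambda_h/\lambda^*)=O(a^{-2})$. Finally, $1-\l w,w_a\r^2\sim\delta^2$, since $\|w_a-h\|=O(a^{-2})=o(\delta)$. This proves \eqref{eq:main}.

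(3) {\em Suppose that $\delta$ is bounded away from zero.} Then $\ep\le\rho\le1-\ep$. By (C2), with probability tending to one, the maximum of $y_w$ over the closure of $S$ is attained in $S$. It lies between $a\rho+z_w(0)$ and $a\rho+\sup_Sz_w$. Hence $u_w=a\rho+O(1)$.

For a unit vector $n$ and $\eta>0$, splitting the Fourier integral for $\l w,h\r$ gives
\[
\rho\le\chi\{\omega:|n^T\omega|\le\eta\}^{1/2}+(n^T\La_wn)^{1/2}/\eta .
\]
The first term tends to zero with $\eta$, uniformly in $n$, because $\chi$ is absolutely continuous. So the eigenvalues of $\La_w$ stay bounded away from zero, and $\sigma_w$ is bounded. Lemma \ref{lemma:KR} gives $\log\lambda_w=-a^2\rho^2/2+O(a)$, while Theorem \ref{thm:first} gives $\log\lambda^*=-a^2/2+O(a)$. As $\l w,w_a\r=\rho+o(1)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
By \eqref{eq:wa-expand}, $1-\l h,w_a\r^2\sim\theta^2\|g\|^2/4$, and $\|g\|^2=V_1$. This gives (i). Part (ii) is immediate from \eqref{eq:main}. In (iii), $u^{-2}-\theta=O(a^{-3})$, so the kernel is within $O(a^{-3})$ of $w_a$.
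\end{proof}

\subsection{FDR and power}

\begin{proof}[Proof of Theorem \ref{thm:BH}]
By (C3), a local detector behaves on each ball $\tau_j+K$ as it does on $K$ under $\P_a$. Outside these balls it behaves as under $\P_0$. Its counts over the balls and over unit cubes are uniformly integrable and have a finite range of dependence. So as $L\to\infty$, in probability,
\begin{equation}
\label{eq:LLN}
\frac V{L^N}\to(1-A_1|K|)\lambda(\Xi)+A_1\E_a[\#(\Xi\cap K\setminus S)],\qquad
\frac D{L^N}\to A_1\Power(\Xi).
\end{equation}
Note that $A_1$ is negligible.

(i) Suppose that $p'=\Power(\Xi)>p$. The bound on the FDR, together with \eqref{eq:LLN} and the value of $A_1$, gives $\lambda(\Xi)\le(1+O(a^{-10}))\lambda^*p'/p$. By Proposition \ref{prop:lower} and Lemma \ref{lemma:opt},
\[
1+\frac{e^{-c_a}}{\ul}(p'-p)\le(1+O(a^{-10}))\left(1+\frac{p'-p}p\right).
\]
By \eqref{eq:ul}, $e^{-c_a}/\ul\sim a/\phi(q)$. Hence $p'-p=O(a^{-11})$.

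(ii) In the notation of Section \ref{sec:near}, let $m(v)=\lambda(\tilde T(v))$ and $n(v)=\E_a[\#(\tilde T(v)\cap K)]$. By Lemmas \ref{lemma:expand}(i) and \ref{lemma:bad}(i), $n(v)\le Ca^N$ for all $v$. By the same lemmas, for $v\ge a-2\log a$, both $n(v)-P(v)$ and $\E_a[\#(\tilde T(v)\cap K\setminus S)]$ are negligible.

Let $\tilde m(v)$ count the local maxima of $Y$ in $U(L)$ with height at least $v$. As in \eqref{eq:LLN}, $\tilde m(v)/L^N\to(1-A_1|K|)m(v)+A_1n(v)$. This limit and those in \eqref{eq:LLN} for $\Xi=\tilde T(v)$ are uniform over $v\in[-\infty,\infty]$, since the counts are monotone and the limits are continuous.

The BH threshold is the smallest $v$ with $m(v)/m(-\infty)\le\alpha\tilde m(v)/\tilde m(-\infty)$, and equality holds there. Lemma \ref{lemma:KR} at a fixed large level shows that $m(-\infty)\ge\ep$. The limit of the BH inequality can therefore be written as
\begin{equation}
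\label{eq:BH}
(1+\eta_a)\,m(v)/\lambda^*\le n(v)/p,
\end{equation}
where $\eta_a$ is negligible and does not depend on $v$.

Let $\xi=\log(\lambda_w/\lambda^*)$, so that $\ep a^{-4}\le\xi\to0$. Fix $\eta\in(0,1)$ and put $v_\pm=v_w+(1\pm\eta)\xi/a$. By Lemma \ref{lemma:KR} and \eqref{eq:P},
\[
m(v_\pm)/\lambda^*=\exp\{\mp\eta\xi+o(\xi)\},\qquad P(v_\pm)=p-(1\pm\eta+o(1))\phi(q)\xi/a .
\]
So \eqref{eq:BH} holds strictly at $v_+$ for large $a$. For $v=v_--s$ with $0\le s\le1$, its left side is at least $\exp(\eta\xi/2+as/2)$, while its right side is at most $1+s/p$. For $v\le v_--1$, its left side is at least $e^{a/2}$, while its right side is $O(a^N)$. Thus \eqref{eq:BH} fails on all of $[-\infty,v_-]$.

By uniform convergence, the BH threshold lies in $[v_-,v_+]$ with probability tending to one as $L\to\infty$. The limiting power then lies between $P(v_+)$ and $P(v_-)$, up to negligible errors. Since $\eta$ is arbitrary, it equals $p-(1+o(1))\phi(q)\xi/a$, and Theorem \ref{thm:main} gives the stated formula.

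At the BH threshold, the two sides of \eqref{eq:BH} agree up to an error that tends to zero in probability as $L\to\infty$. By \eqref{eq:LLN} and the value of $A_1$, the ratio $V/D$ then equals $\alpha/(1-\alpha)$ up to such an error and a negligible one. This proves the claim about the FDR.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Let $B$ be a ball containing the support of $h$ and a neighborhood of $S+{\rm supp}\,w$. Let $f(t)=(C+t_1)\mathbbm 1_B(t)$, with $C$ so large that $f>0$ on $B$. Then $\l f,h\r>0$, so $\|h-sf\|<1$ for some $s>0$.

Let $\P'$ be the law of the data when the signal is $asf$. Under $\P'$, we have $\partial_1y_w=as\int w+\partial_1z_w$ on $S$. So the event $A=\{\tilde T_w(u)\cap S=\emptyset\}$ satisfies $\P'(A)\to1$. The Kullback--Leibler divergence of $\P'$ from $\P_a$ is $a^2\|h-sf\|^2/2$, and therefore
\[
-\P'(A)\log\P_a(A)\le a^2\|h-sf\|^2/2+\log2 .
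\]
This proves the first claim.

For the second, we may assume $\eta<1$. Take a uniformly shifted lattice so fine that it always has a point in $S$ where $r\ge1-\eta$. Report the lattice points where $X>u'$, with $u'$ fixed and large enough to meet the required false peak rate. The miss probability is at most $\Phi(u'-(1-\eta)a)$.
\end{proof}

\end{document}
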